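\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpazo,enumerate,natbib,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Short proofs of coalitional stability\\ under an effective top-partition collection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit coalition formation with externalities and myopic agents, none of whom is indifferent between partitions that place her in different coalitions. Bonifacio, Fonseca-Mairena, and Neme show that an effective top-partition collection, when there is one, equals the core. If in addition preferences are order-preserving and singletons are admissible, the collection consists of the only stable partition, which can be reached from any other. We derive all of this from one observation: against any alternative, a partition in the collection has a coalition that would be dissolved and whose members would all lose. The core characterization then takes three sentences. Uniqueness, equality of the core and the stable set, and convergence follow together from a single deviation, without the two lemmata of the original proof. With $n$ agents, the resulting path has at most $n$ steps. We also show that a top-partition collection is effective if and only if it equals the weak myopic core.

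\medskip
\noindent Economic Literature Classification Numbers: C71, C78, D62.
\end{abstract}

\section{Introduction}

We consider agents who split into coalitions and whose welfare may depend on the entire partition. The agents are \emph{myopic}: a deviating group expects its former partners to be left alone and every other coalition to stay as it is.\footnote{This is the $\gamma$-model of \cite{hart1983}. See \cite{bloch2014} for a comparison of expectation rules.} The \emph{core} contains the partitions from which no group gains by deviating. The \emph{stable set} is defined in the same way, except that the deviating group has to form a single coalition. We assume throughout that no agent is indifferent between partitions that place her in different coalitions.

Both sets can be empty, even in marriage problems \citep{sasaki1996}. Building on the top-coalition property of \cite{banerjee2001} and the top-matching collections of \cite{mumcu2010}, \cite{bfn2025}, henceforth BFN, propose a condition that rules this out. They ask for an \emph{effective top-partition collection}: a set of partitions that everybody ranks at the top, in which each member is preferred to each other member by one of the coalitions that distinguish it. Their main theorem (their Theorem 1) states that such a collection is exactly the core. For order-preserving preferences, and with singletons implicitly admissible, they show that it reduces to the only stable partition and that there is convergence to stability (their Theorems 3 and 4). We know of no other proofs of these results.

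We obtain all three from one property. Say that a partition \emph{resists} another if moving from the first to the second dissolves a coalition whose members all lose. Effectiveness says that the partitions in the collection resist one another. They also resist every partition outside the collection (Lemma \ref{lem}), and once this is noted, it no longer matters how large the collection is or whether an alternative belongs to it.

We first prove the core characterization (Theorem \ref{thm:core}). The proof in BFN is already short, and ours keeps its two ideas: the grand coalition blocks every partition outside the collection, and no deviation dissolves a coalition that unanimously opposes it. We dispense with their case distinction on the size of the collection and with their reduction to blocking coalitions in which every member changes partners and strictly gains.

The larger saving comes with order-preserving preferences and admissible singletons (Theorem \ref{thm:op}). BFN begin with a lemma on partitions that differ by the splitting of one coalition. A second lemma, which builds auxiliary partitions in two cases, shows that the collection has one element. They then exclude other stable partitions, and treat convergence in a separate theorem. We use only the deviation that appears in the last case of their proof of Theorem 3. What is new is that resistance makes this deviation profitable at \emph{every} partition other than a fixed member of the collection, including the remaining members. That the collection has one element thus becomes a by-product, and both lemmata can be dropped. Repeating the deviation gives a path to stability with no more steps than there are agents.\footnote{Both devices have precedents without externalities. Proving uniqueness by blocking every other partition with a coalition of the candidate is the argument associated with the top-coalition property of \cite{banerjee2001}; see \cite{inal2019} for stronger uniqueness results. Measuring progress by the overlap with a fixed stable outcome is familiar from \cite{diamantoudi2004} on roommate problems.}

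Lastly, resistance identifies the weak myopic core of BFN, in which abandoned agents need not become singletons (Proposition \ref{prop}). This yields their Theorem 6 together with a converse (Corollary \ref{cor:iff}). None of our proofs relies on a result of BFN or of any other paper.

Section \ref{sec:model} sets out the model. Section \ref{sec:results} contains the proofs, for unrestricted preferences in Subsection \ref{sec:unrestricted} and for order-preserving preferences in Subsection \ref{sec:op}. Section \ref{sec:beyond} treats the weak myopic core, and Section \ref{sec:conclusions} concludes.

\section{The model}\label{sec:model}

We work in the model of BFN. The set of agents is $N=\{1,\ldots,n\}$, a \emph{coalition} is a non-empty subset of $N$, and $\mathcal{K}$ is a family of \emph{admissible} coalitions. We write $\Pi$ for the set of partitions of $N$ into admissible coalitions, and $\pi(i)$ for the coalition of $\pi\in\Pi$ that contains agent $i$. Partitions are sets of coalitions, so $\pi\setminus\pi'$ consists of the coalitions dissolved in moving from $\pi$ to $\pi'$. It is non-empty whenever $\pi\neq\pi'$, because both partitions cover $N$.

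Agent $i$ ranks $\Pi$ by a complete and transitive relation $\succsim_i$, with strict part $\succ_i$ and indifference $\sim_i$. The pair $(\mathcal{K},\succsim)$ is a \emph{problem}. It belongs to the domain $\mathcal{R}$ of \emph{unrestricted preferences} if, for all $i\in N$ and $\pi,\pi'\in\Pi$,
\begin{equation}\label{eq:strict}
\pi\sim_i\pi' \quad\text{implies}\quad \pi(i)=\pi'(i).
\end{equation}

A coalition $C$, not necessarily admissible, \emph{blocks $\pi\in\Pi$ via $\pi'\in\Pi$} if:
\begin{enumerate}[(i)]
\item every member of $C$ weakly prefers $\pi'$ to $\pi$;
\item some member of $C$ strictly prefers $\pi'$ to $\pi$;
\item every $j\notin C$ with $\pi(j)\cap C\neq\emptyset$ is a singleton in $\pi'$;
\item every coalition in $\pi\setminus\pi'$ meets $C$.
\end{enumerate}
Condition (iv) is the contrapositive of the requirement that coalitions disjoint from $C$ survive.

We say that $\pi'$ \emph{dominates} $\pi$, and write $\pi'\gg\pi$, if some $C\in\pi'$ blocks $\pi$ via $\pi'$. A \emph{path} of $J$ steps from $\pi^0$ to $\pi^J$ is a sequence with $\pi^J\gg\cdots\gg\pi^1\gg\pi^0$.

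\begin{definition}
The \textbf{core} $\mathcal{C}$ consists of the unblocked partitions, and the \textbf{stable set} $\mathcal{S}$ of the undominated ones. There is \textbf{convergence to stability} if from each partition outside $\mathcal{S}$ there is a path to a partition in $\mathcal{S}$.
\end{definition}

A dominated partition is blocked, so $\mathcal{C}\subseteq\mathcal{S}$.

\section{Results}\label{sec:results}

We begin by naming the relation that underlies effectiveness, so that it can be applied to any pair of partitions.

\begin{definition}
Partition $\pi$ \textbf{resists} partition $\pi'$ if there is $S\in\pi\setminus\pi'$ such that $\pi\succ_i\pi'$ for all $i\in S$.
\end{definition}

\begin{definition}\label{def:top}
A non-empty set $\mathcal{V}\subseteq\Pi$ is a \textbf{top-partition collection} if every agent weakly prefers each partition in $\mathcal{V}$ to each partition outside $\mathcal{V}$. It is \textbf{effective} if each of its members resists each other member.
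\end{definition}

BFN require $\mathcal{V}$ to fill the first $|\mathcal{V}|$ positions of every ranking. However ties are listed, this implies our first condition, and without ties the two agree. For effectiveness, they require that $S\in\pi$ consist of agents whose coalition differs in $\pi'$, which is the same as $S\in\pi\setminus\pi'$. Hence Definition \ref{def:top} covers all of their effective top-partition collections.

\begin{lemma}\label{lem}
Consider a problem in $\mathcal{R}$. If $\pi\neq\pi'$ and $\pi\succsim_i\pi'$ for all $i\in N$, then $\pi$ resists $\pi'$. Consequently, a member of an effective top-partition collection resists every other partition in $\Pi$.
\end{lemma}
\begin{proof}
Take any $S\in\pi\setminus\pi'$. Its members change coalition, so by \eqref{eq:strict} their preference for $\pi$ is strict.
\end{proof}

\subsection{Problems with unrestricted preferences}\label{sec:unrestricted}

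The main theorem of BFN says that a partition is blocked exactly when it lies outside the collection. No assumption on $\mathcal{K}$ is needed.

\begin{theorem}[BFN, Theorem 1]\label{thm:core}
If $\mathcal{V}$ is an effective top-partition collection of a problem in $\mathcal{R}$, then $\mathcal{C}=\mathcal{V}$. In particular, the core is non-empty.
\end{theorem}
\begin{proof}
If $\pi$ is blocked via $\pi'$, then $\pi'\neq\pi$ by (ii), and by (iv) and (i) every coalition in $\pi\setminus\pi'$ has a member who weakly prefers $\pi'$. So $\pi$ does not resist $\pi'$, and $\pi\notin\mathcal{V}$ by Lemma \ref{lem}. Conversely, if $\pi\notin\mathcal{V}$, then $N$ blocks $\pi$ via any $\pi'\in\mathcal{V}$: (i) holds by Definition \ref{def:top}, (ii) holds by Lemma \ref{lem}, and (iii) and (iv) are vacuous.
\end{proof}

\subsection{Problems with order-preserving preferences}\label{sec:op}

We now suppose that externalities matter to an agent only when her own coalition is held fixed. A problem in $\mathcal{R}$ belongs to the domain $\mathcal{R}_{op}$ of \emph{order-preserving preferences} if, whenever $\pi(i)\neq\pi'(i)$ and $\pi\succ_i\pi'$, we have $\sigma\succ_i\sigma'$ for all $\sigma,\sigma'\in\Pi$ with $\sigma(i)=\pi(i)$ and $\sigma'(i)=\pi'(i)$.

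In this domain, the coalition through which one partition resists another gains by forming, whatever the other agents do. For it to be able to form, the agents it abandons must be allowed to stand alone. We therefore assume that \emph{singletons are admissible}, that is, $\{i\}\in\mathcal{K}$ for all $i\in N$. BFN use this convention tacitly in the proofs of their Lemma 2 and Theorem 3, and Example \ref{ex:singletons} shows that the result fails without it.

\begin{theorem}[BFN, Theorems 3 and 4, with a bound]\label{thm:op}
Consider a problem in $\mathcal{R}_{op}$ with admissible singletons. If $\mathcal{V}$ is an effective top-partition collection and $\pi^\star\in\mathcal{V}$, then $\{\pi^\star\}=\mathcal{V}=\mathcal{C}=\mathcal{S}$. Moreover, from each $\pi\neq\pi^\star$ there is a path to $\pi^\star$ of at most $|\pi^\star\setminus\pi|\leq n$ steps.
\end{theorem}
\begin{proof}
Let $\pi\neq\pi^\star$. By Lemma \ref{lem}, there is $S\in\pi^\star\setminus\pi$ with $\pi^\star\succ_i\pi$ for all $i\in S$. Let $\sigma\in\Pi$ consist of $S$, the coalitions of $\pi$ disjoint from $S$, and the remaining agents as singletons. For $i\in S$ we have $\sigma(i)=\pi^\star(i)\neq\pi(i)$, so $\sigma\succ_i\pi$ by order preservation. As (iii) and (iv) hold by construction, $S$ blocks $\pi$ via $\sigma$, and $\sigma\gg\pi$. With Theorem \ref{thm:core}, this gives
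\[
\mathcal{S}\subseteq\{\pi^\star\}\subseteq\mathcal{V}=\mathcal{C}\subseteq\mathcal{S}.
\]
The coalitions common to $\pi$ and $\pi^\star$ are disjoint from $S$, so $\sigma$ contains them as well as $S$. Hence $|\pi^\star\setminus\sigma|<|\pi^\star\setminus\pi|$, and repeating the step yields the path.
\end{proof}

\begin{example}\label{ex:singletons}
Let $n=4$ and $\mathcal{K}=\{12,34,13,24\}$, where $12$ stands for $\{1,2\}$ and so on. The only partitions are $\pi^\star=\{12,34\}$ and $\pi=\{13,24\}$. Let everybody strictly prefer $\pi^\star$. Preferences are order-preserving, since an agent's coalition determines the partition, and $\{\pi^\star\}$ is an effective top-partition collection. However, (iii) prevents both $12$ and $34$ from blocking $\pi$ via $\pi^\star$. Thus $\mathcal{C}=\{\pi^\star\}$, while $\mathcal{S}=\{\pi^\star,\pi\}$.
\end{example}

\section{Beyond myopic expectations}\label{sec:beyond}

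Following BFN, say that $C$ \emph{weak-myopically blocks} $\pi$ via $\pi'$ if (i), (ii), and (iv) hold. Nothing is then required of the abandoned agents, who may even share a coalition with members of $C$. The partitions that are not blocked in this sense form the \emph{weak myopic core} $\mathcal{C}^\omega\subseteq\mathcal{C}$. Resistance describes this set whether or not an effective top-partition collection exists.

\begin{proposition}\label{prop}
In a problem in $\mathcal{R}$, a partition belongs to $\mathcal{C}^\omega$ if and only if it resists every other partition.
\end{proposition}
\begin{proof}
The first sentence of the proof of Theorem \ref{thm:core} does not use (iii), so a partition that resists all others lies in $\mathcal{C}^\omega$. Conversely, suppose that $\pi$ does not resist some $\pi'\neq\pi$, and let $C=\{i\in N:\pi'\succsim_i\pi\}$. Then (i) holds by definition, and (iv) restates the failure to resist. By Lemma \ref{lem}, some agent strictly prefers $\pi'$, so $C$ is non-empty and (ii) holds.
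\end{proof}

The ``only if'' part of the next statement is Theorem 6 of BFN.

\begin{corollary}\label{cor:iff}
In a problem in $\mathcal{R}$, a top-partition collection $\mathcal{V}$ is effective if and only if $\mathcal{V}=\mathcal{C}^\omega$.
\end{corollary}
\begin{proof}
If $\mathcal{V}$ is effective, then Lemma \ref{lem}, Proposition \ref{prop}, and Theorem \ref{thm:core} give $\mathcal{V}\subseteq\mathcal{C}^\omega\subseteq\mathcal{C}=\mathcal{V}$. If $\mathcal{V}=\mathcal{C}^\omega$, its members resist one another by Proposition \ref{prop}.
\end{proof}

Uniqueness and convergence also hold under a weaker hypothesis than that of Theorem \ref{thm:op}.

\begin{corollary}\label{cor:op}
Consider a problem in $\mathcal{R}_{op}$ with admissible singletons. If $\pi^\star\in\mathcal{C}^\omega$, then $\{\pi^\star\}=\mathcal{C}^\omega=\mathcal{C}=\mathcal{S}$, and from each other partition there is a path to $\pi^\star$ of at most $n$ steps.
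\end{corollary}
\begin{proof}
In the proof of Theorem \ref{thm:op}, the inclusion $\mathcal{S}\subseteq\{\pi^\star\}$ and the path require of $\pi^\star$ only that it resist every other partition. Proposition \ref{prop} supplies this, and $\{\pi^\star\}\subseteq\mathcal{C}^\omega\subseteq\mathcal{C}\subseteq\mathcal{S}$.
\end{proof}

The hypothesis is strictly weaker, as the last example shows.

\begin{example}
Let $n=3$ and $\mathcal{K}=\{12,23,1,2,3\}$. Each agent cares only about her own coalition and ranks her coalitions strictly. Agents $1$ and $2$ rank $12$ first, and agent $3$ ranks $23$ first. Then $\pi^\star=\{12,3\}$ resists both other partitions through coalition $12$, so Corollary \ref{cor:op} applies and $\mathcal{C}=\{\pi^\star\}$. By Theorem \ref{thm:core}, an effective top-partition collection would have to be $\{\pi^\star\}$. Since agent $3$ strictly prefers $\{1,23\}$ to $\pi^\star$, there is none.
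\end{example}

\section{Conclusions}\label{sec:conclusions}

A member of an effective top-partition collection resists every other partition, and for this reason it cannot be blocked. When preferences are order-preserving and singletons are admissible, the coalitions that protect it also block the alternatives, and forming them one at a time leads back to it. This accounts for Theorems 1, 3, 4, and 6 of BFN. Agreement on the best partitions serves only to deliver resistance and to let the grand coalition block everything outside the collection.

\end{document}
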